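# Same Mean Lag, Either Ordering: Global Gain Boundaries for Periodic Implementation with Hard Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a release calendar always make adaptive competition less stable than smooth implementation with the same mean lag? Omelchenko proved that it lowers the first gain boundary of a coupled replicator–mutator model when the hard lags vanish and the release period is sufficiently short. We study the same model, linearized at its uniform equilibrium under strict antagonism and with one population releasing periodically, for all admissible periods and all hard lags. The stable gains always form a single interval. Periodic release increases the reciprocal of the normalized critical gain by less than \(T/(2d)\), where \(T\) is the period and \(d\) the mean lag, and this bound is sharp. The boundary moves downward throughout an explicit range of periods that does not depend on the hard lags. That range contains every admissible period when the replaced filter is the fastest stage of the loop. In contrast, when \(d\) is large and the other parameters are fixed, the ordering reverses. The first reversal occurs at a period asymptotic to an explicit multiple of \(d^{-1/2}\), so the guaranteed range has the correct order in \(d\).

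## 1. Introduction

A population that revises its strategy portfolio can put the revisions into use gradually or on a calendar. Its competitor responds to what is in use, so the choice affects the stability of their mutual adaptation. Omelchenko [1] compared the two mechanisms at equal mean waiting time \(d\). His Theorem 4.2 states that, without hard lags and for release periods \(T\) below an unspecified \(T_0\), the first periodic gain boundary satisfies

\[
\Lambda_{\rm cal}(T)=\Lambda_0-\mathfrak cT^2+O(T^4),\qquad \mathfrak c>0,
\]

where \(\Lambda_0\) is the continuous boundary. Longer periods are examined numerically in [1]. The companion paper [2] tabulates boundaries with a hard lag and again finds a loss of stability margin.

Our main finding is Theorem 4.3, which allows every admissible period \(0<T\le2d\) and arbitrary hard lags. For the linearized, strictly antagonistic model with one release calendar, it gives four conclusions.

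1. The first boundary is the only one: no larger gain is stable.
2. The loss of margin obeys a sharp bound, valid for all rates and lags.
3. The downward shift holds for \(T\le2\sqrt{\kappa_X/r_{\max}^3}\), where \(\kappa_X=1/d\) and \(r_{\max}\) is the largest of the four relaxation rates. This covers all periods in the unit-rate benchmark of [1], with any hard lags.
4. For large \(d\), with the other parameters fixed, the shift changes sign at a period of order \(d^{-1/2}\). This happens even without hard lags, so the ordering in [1] cannot hold for all periods.

The continuous model is a cyclic negative-feedback loop of the type covered by the secant criterion [3], and its hard lags combine by time shifts [4]. Comparisons of delay distributions with a common mean are studied in [5]. Small-gain and short-period results for sampled loops can be found in [6, 7].

One ingredient is classical. Sampling a chain of first-order filters produces only nonpositive real zeros, a fact that appears in the theory of sampling zeros [8, 9], cardinal \(\mathcal L\)-splines [10] and Zak transforms of totally positive functions [11]. We include a short proof through monotone rotation, in the spirit of work on exponential Euler spline curves [12], because we need the rotation property itself. We also use the bilinear substitution, the aliasing formula, Hermite–Biehler interlacing and a sign-change argument from total positivity [13]. The contribution is the comparison theorem obtained with these tools.

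Sections 2 and 3 give the model and the continuous boundary. Section 4 states the periodic results, Section 5 draws consequences for timing, Section 6 gives examples, and Section 7 discusses scope. Proofs are in the appendices.

## 2. Model and spectral reduction

We use the model of [1]. Populations \(X\) and \(Y\) have intended portfolios \(p,q\) and deployed portfolios \(x,y\) in the probability simplex of \(\mathbb R^m\), whose barycenter is \(u\). They evolve by

\[
\begin{aligned}
\dot p&=\lambda_X\,p\odot\bigl[Ay(t-\sigma_X)-p^\top Ay(t-\sigma_X)\mathbf 1\bigr]+\mu_X(u-p),\\
\dot q&=\lambda_Y\,q\odot\bigl[Bx(t-\sigma_Y)-q^\top Bx(t-\sigma_Y)\mathbf 1\bigr]+\mu_Y(u-q),\\
\dot x&=\kappa_X[p(t-\theta_X)-x],\qquad \dot y=\kappa_Y[q(t-\theta_Y)-y].
\end{aligned}
\]

All rates are positive, and the four hard lags are nonnegative. Throughout, \(Au\) and \(Bu\) are multiples of \(\mathbf 1\), so the uniform state is an equilibrium. We also assume strict antagonism: the compressions \(\mathcal A,\mathcal B\) of \(A,B\) to \(\mathbf 1^\perp\) satisfy \(\mathcal B=-\chi\mathcal A^\top\) with \(\chi>0\).

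The singular value decomposition of \(\mathcal A\) splits the linearization into scalar branches, as in [1]. After rescaling, a singular value \(s\) gives the gain \(\Lambda=\chi\lambda_X\lambda_Ys^2/m^2\) and the equations

\[
\begin{aligned}
\dot\alpha&=-\mu_X\alpha+\sqrt\Lambda\,\eta(t-\sigma_X),&
\dot\beta&=-\mu_Y\beta-\sqrt\Lambda\,\xi(t-\sigma_Y),\\
\dot\eta&=\kappa_Y[\beta(t-\theta_Y)-\eta],&
\dot\xi&=\kappa_X[\alpha(t-\theta_X)-\xi].
\end{aligned}\tag{1}
\]

A branch is *stable* if all its solutions decay exponentially, and *unstable* if some solution grows exponentially. Put

\[
r_0=\kappa_X=\frac1d,\qquad (r_1,r_2,r_3)=(\mu_X,\mu_Y,\kappa_Y),\qquad r_{\max}=\max_{0\le j\le3}r_j,
\]
\[
\tau=\sigma_X+\sigma_Y+\theta_X+\theta_Y,\qquad g=\frac{\Lambda}{\mu_X\mu_Y}.
\]

The path from \(\xi\) to \(\alpha(\cdot-\theta_X)\) has transfer function \(-gG\), where

\[
G(s)=e^{-s\tau}\prod_{j=1}^3\frac{r_j}{s+r_j}.
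\]

This is the Laplace transform of a probability density \(f\), that of \(\tau\) plus three independent exponential waiting times.

## 3. Continuous deployment: phase, modulus and gain boundary

Write \(G(i\omega)/(1+id\omega)=M(\omega)e^{-i\Theta(\omega)}\), with

\[
M(\omega)=\prod_{j=0}^3\frac{r_j}{\sqrt{r_j^2+\omega^2}},\qquad
\Theta(\omega)=\omega\tau+\sum_{j=0}^3\arctan\frac{\omega}{r_j}.
\]

The modulus decreases and the phase lag increases. Let \(\Theta(\omega_0)=\pi\). By the Nyquist criterion, (1) is stable exactly when \(\Lambda<\Lambda_0=\mu_X\mu_Yg_0\), where \(g_0=1/M(\omega_0)\).

The rate at which modulus is exchanged for phase is

\[
\varsigma(\omega)=-\frac{(\log M)'(\omega)}{\Theta'(\omega)}
=\frac{\omega\sum_{j=0}^3(r_j^2+\omega^2)^{-1}}{\tau+\sum_{j=0}^3r_j(r_j^2+\omega^2)^{-1}}>0.\tag{2}
\]

For slow implementation we need three more quantities. Let \(\omega_\infty\) solve \(\omega\tau+\sum_{j=1}^3\arctan(\omega/r_j)=\pi/2\). Let \(\varsigma_\infty\) be the last expression in (2) at \(r_0=0\), \(\omega=\omega_\infty\). Finally, let \(R(s)=s\prod_{j=1}^3(s+r_j)\). Since \(0\le\omega_\infty\tau<\pi/2\), the constants

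\[
C_1=\frac{\omega_\infty\varsigma_\infty}{12},\qquad
C_2=\frac{|R(i\omega_\infty)|}{24}\bigl(\cos\omega_\infty\tau+\varsigma_\infty\sin\omega_\infty\tau\bigr)
\]

are positive.

## 4. Mean-matched periodic deployment

Now let \(x\) be constant between the times \(nT\), at which it is replaced by \((1-\varrho)x+\varrho p(nT-\theta_X)\). The last equation of (1) becomes

\[
\xi=\xi_n\ \text{ on }[nT,(n+1)T),\qquad \xi_n=(1-\varrho)\xi_{n-1}+\varrho\,\alpha(nT-\theta_X).\tag{3}
\]

The uniform-phase calibration of [1] matches the mean waiting time to \(d\) by taking

\[
\varrho=\frac{T}{d+T/2},\qquad 0<T\le2d.\tag{4}
\]

Every release rule with \(T>0\) and \(0<\varrho\le1\) arises from exactly one such \(d\). Define

\[
h=\frac T2,\qquad f_j=\int_{(j-1)T}^{jT}f,\qquad
P(z)=\sum_{j\ge1}f_jz^{-j},\qquad L(z)=\frac{\varrho z}{z-1+\varrho}P(z).
\]

**Proposition 4.1 (Scalar reduction).** *The periodic branch is stable if \(1+gL\) has no zero in \(|z|\ge1\). Each zero in that region gives a solution with \(\xi_n=z^n\). With \(w=(z-1)/(z+1)\),*

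\[
L=\frac{1-w}{1+a_0w}\,zP(z),\qquad zP(z)=\prod_{j=1}^J\frac{1+b_jw}{1+a_jw},\tag{5}
\]

*where \(a_0=d/h\ge1\), \(-1\le b_j\le1\le a_j\), and \(a_j>1\) for some \(j\ge1\).*

We call these zeros multipliers. Without hard lags they are the eigenvalues in \(|z|\ge1\) of the monodromy matrix of [1].

For \(0\le\psi<\pi/2\), write \(L(e^{2i\psi})=M_T(\psi)e^{-i\Theta_T(\psi)}\), with \(\Theta_T\) continuous and \(\Theta_T(0)=0\). Extend both functions to \(\pi/2\) by continuity. The sampled phase need not be monotone, but it has the following property.

**Proposition 4.2 (Single phase crossing).** *The modulus \(M_T\) is strictly decreasing, and \(\Theta_T>0\) on \((0,\pi/2)\). Exactly one of the following holds on that interval.*

*(a) The function \(\Theta_T-\pi\) has one zero \(\psi_c\), and \(\Theta_T'(\psi_c)>0\).*

*(b) One has \(\Theta_T<\pi\) throughout. In this case \(L(-1)<0\), and we put \(\psi_c=\pi/2\).*

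Set

\[
g_T=\frac1{M_T(\psi_c)},\qquad \Lambda_{\rm cal}(T)=\mu_X\mu_Yg_T,\qquad \omega_c=\frac{\psi_c}h.
\]

Let \(B_4(v)=v^2(1-v)^2-\tfrac1{30}\) be the fourth Bernoulli polynomial, and let \(\{\cdot\}\) denote the fractional part.

**Theorem 4.3 (Global periodic boundary, sharp loss and reversal).** *Consider the periodic branch (1), (3), (4), with arbitrary positive rates and nonnegative hard lags.*

**(i) Global boundary.** *For every \(0<T\le2d\), the branch is stable for \(0\le\Lambda<\Lambda_{\rm cal}(T)\) and unstable for every \(\Lambda>\Lambda_{\rm cal}(T)\). At equality, the only multipliers with \(|z|\ge1\) are \(e^{\pm i\omega_cT}\). In case (a) they form a simple pair that crosses outwards transversally. In case (b) they reduce to \(-1\).*

**(ii) Sharp bound on the loss.** *For every \(0<T\le2d\),*

\[
\frac{\mu_X\mu_Y}{\Lambda_{\rm cal}(T)}-\frac{\mu_X\mu_Y}{\Lambda_0}<\frac{T}{2d}.\tag{6}
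\]

*For each fixed \(d\) and \(T\), the left side tends to \(T/(2d)\) when \(\tau=0\) and \(r_1=r_2=r_3\to\infty\).*

**(iii) Explicit range of the downward shift.** *If*

\[
0<T\le T_0:=2\sqrt{\kappa_X/r_{\max}^3},
\]

*then case (a) holds and \(\Lambda_{\rm cal}(T)<\Lambda_0\), whatever the hard lags. If \(\kappa_X=r_{\max}\), then \(T_0=2d\). For fixed rates and lags, as \(T\to0\),*

\[
\Lambda_{\rm cal}(T)=\Lambda_0-\mathfrak c_\tau T^2+O(T^4),\qquad
\mathfrak c_\tau=\frac{\Lambda_0\omega_0^2\,\bigl(1+d\omega_0\varsigma(\omega_0)\bigr)}{12(1+d^2\omega_0^2)}.\tag{7}
\]

**(iv) Reversal.** *Fix \(r_1,r_2,r_3,\tau\) and \(t_1>0\), and let \(d\to\infty\). Uniformly for \(T=t/\sqrt d\) with \(0<t\le t_1\),*

\[
\log\frac{\Lambda_0}{\Lambda_{\rm cal}(T)}
=\frac{t^2}{d^2}\Bigl[C_1+C_2\,t^2B_4(\{\tau/T\})+o(1)\Bigr].\tag{8}
\]

*Consequently,*

\[
\inf\{T:\Lambda_{\rm cal}(T)>\Lambda_0\}\sim\sqrt{\frac{30\,C_1}{C_2\,d}}.\tag{9}
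\]

*If \(\tau>0\), the number of sign changes of \(\Lambda_{\rm cal}(T)-\Lambda_0\) on \((0,2d]\) tends to infinity with \(d\).*

At \(\tau=0\), formula (7) recovers the coefficient of [1]. For fixed \(r_1,r_2,r_3\) and large \(d\), both \(T_0\) and the reversal period (9) have order \(d^{-1/2}\). The exponent of \(\kappa_X\) in \(T_0\) therefore cannot be improved.

## 5. Timing consequences

The hard lags enter \(L\) only through \(\tau\), so their placement around the loop does not affect the periodic boundary. This proves, for a single calendar, the invariance observed numerically in [2]. By part (i), the full linearized system is stable exactly when the branch of the largest singular value has \(\Lambda<\Lambda_{\rm cal}(T)\).

Part (ii) turns a continuous calculation into a guarantee for the calendar. If the largest branch gain satisfies \(0<\Lambda<\Lambda_0\), then every admissible period with

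\[
T\le2d\,\mu_X\mu_Y\Bigl(\frac1\Lambda-\frac1{\Lambda_0}\Bigr)
\]

is stable. For a fixed system and very short periods, (7) is more precise. The advantage of (6) is that it holds for all parameters, with no remainder term.

The two terms of (8) have different origins. The first comes from the changed waiting-time law. The second comes from aliasing, that is, from observing the loop only at release times. Slow implementation suppresses the first effect by a factor \(1/d\) but does not suppress the second. Aliasing can then dominate at periods far shorter than the mean lag.

## 6. Three-strategy illustration

The three-strategy game in [1] has branch gains \(\Lambda\) and \(\Lambda/4\). We take its rates \(r_1=r_2=r_3=1\) and vary \(d\).

**The original benchmark.** For \(d=1\), part (iii) gives \(\Lambda_{\rm cal}(T)<\Lambda_0\) for all \(0<T\le2\) and all hard lags. At \(\tau=1/2\), formula (7) gives \(\mathfrak c_\tau/\Lambda_0\approx0.0515\). This agrees with the losses of \(1.3\%\) at \(T=1/2\) and \(5.2\%\) at \(T=1\) reported in [2].

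**Reversal without hard lags.** For \(\tau=0\) one finds \(C_1=7/108\) and \(C_2=1/27\). The first reversal is therefore asymptotic to \(\sqrt{105/(2d)}\), compared with the guaranteed range \(T_0=2/\sqrt d\).

For a finite example, take \(d=10\) and \(T=7/2\), so that \(\varrho=14/47\). Routh–Hurwitz gives \(\Lambda_0=10648/961\approx11.08\). From \(\int_t^\infty f=e^{-t}(1+t+t^2/2)\) we obtain

\[
f_1\approx0.6792,\qquad \sum(-1)^{j-1}f_j\approx0.41409,\qquad \sum(-1)^{j-1}jf_j\approx0.17360.
\]

Since \(f_1>1/2\), the function \(zP\) has no zero in \(|z|\ge1\), including infinity. Hence all \(b_j\) in (5) are positive and \(\Theta_T(\pi/2)=\pi\). Moreover,

\[
\tfrac12\Theta_T'(\pi/2)=\frac{\sum(-1)^jjf_j}{\sum(-1)^jf_j}-\frac{1-\varrho}{2-\varrho}\approx0.4192-0.4125>0.
\]

The phase approaches \(\pi\) from below, so case (b) holds and \(\Lambda_{\rm cal}=-1/L(-1)\approx13.80\). At \(\Lambda=12\), continuous implementation is unstable and mean-matched periodic implementation is stable.

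## 7. Discussion

Matching the mean lag does not determine even the direction in which a calendar moves the stability boundary. It does determine a sharp limit on the loss, together with the period and the continuous boundary. The downward shift of [1] is guaranteed for all periods when the replaced filter is the fastest stage, and it fails at some periods when that filter is sufficiently slow.

**Scope.** All conclusions concern the linearization under strict antagonism, with one periodically releasing population. We do not classify the nonlinear bifurcations at the boundary or prove that \(\Lambda_{\rm cal}\) is monotone in \(T\). The constant \(2\) in \(T_0\) is not claimed to be optimal when \(\kappa_X<r_{\max}\). Inequality (6) limits the loss of margin only, and we give no corresponding sharp bound on the gain in margin.

## Appendix A. Scalar reduction and factorization

Auxiliary symbols are local to each appendix.

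Fix \(z\) with \(\arg z=\vartheta\in(0,\pi)\). Say that a nowhere vanishing, piecewise continuous function \(\Phi:\mathbb R\to\mathbb C\) *turns* if \(\Phi(t+T)=z\Phi(t)\) and \(\Phi\) has a nondecreasing argument that gains exactly \(\vartheta\) per period. An example is \(\Phi_0(t)=z^{\lfloor t/T\rfloor}\). Define

\[
\mathcal S_r\Phi(t)=\frac{r}{1-e^{-rT}/z}\int_0^Te^{-rv}\Phi(t-v)\,dv.
\]

For \(|z|\ge1\), this is convolution with the exponential density of rate \(r\).

**Lemma A.1.** *If \(\Phi\) turns, so does \(\Psi=\mathcal S_r\Phi\).*

*Proof.* The integrand lies in the sector that lags \(\Phi(t)\) by angles in \([0,\vartheta]\). The integral is therefore nonzero and lies in that sector. Also \(0<\arg(1-e^{-rT}/z)<\pi-\vartheta\). Hence \(0<\operatorname{Arg}(\Phi/\Psi)<\pi\).

The function \(\arg\Phi-\operatorname{Arg}(\Phi/\Psi)\) is an argument of \(\Psi\) and gains \(\vartheta\) per period. Its jumps are multiples of \(2\pi\) of size less than \(2\pi\), so it is continuous. Finally, \(\Psi'=r(\Phi-\Psi)\) gives \((\arg\Psi)'=r\operatorname{Im}(\Phi/\Psi)>0\) away from the jumps of \(\Phi\). ∎

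**Proof of Proposition 4.1.** Variation of constants gives

\[
\xi_n=(1-\varrho)\xi_{n-1}-\varrho g\sum_{j=1}^nf_j\xi_{n-j}+\epsilon_n,
\]

where \(\epsilon_n\) depends on the initial history and decays exponentially. The generating function of \((\xi_n)\) has denominator \((1-(1-\varrho)/z)(1+gL(z))\). If this has no zero in \(|z|\ge1\), then \(\xi_n\) decays exponentially, and so do the filtered variables. Conversely, a zero with \(|z|\ge1\) gives the solution \(\xi_n=z^n\), \(n\in\mathbb Z\), with the other variables defined by convolution.

We have \(P(z)=(f*\Phi_0)(0)=(\mathcal S_{r_3}\mathcal S_{r_2}\mathcal S_{r_1}\Phi_0)(-\tau)\) for \(|z|\ge1\). Explicitly,

\[
P(z)=\prod_{j=1}^3\frac{r_j}{1-e^{-r_jT}/z}
\int_{[0,T]^3}e^{-\sum r_jv_j}\,z^{\lfloor-(\tau+\sum v_j)/T\rfloor}\,dv,
\]

which continues \(P\) as a rational function. The integral is a polynomial in \(1/z\) with nonnegative coefficients and no constant term, so it has no positive zero. Lemma A.1 and conjugation exclude nonreal zeros.

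Thus \(zP\) has its zeros in \([-\infty,0]\) and its poles in \([0,1)\). It has a positive pole and equals \(1\) at \(z=1\). Substituting \(z=(1+w)/(1-w)\) gives the product in (5). The other factor is \(\varrho/(z-1+\varrho)\), since \((2-\varrho)/\varrho=d/h\). ∎

## Appendix B. The global boundary

**Proof of Proposition 4.2.** Put \(b_0=-1\) and \(\nu=\tan\psi\), so that \(w=i\nu\). By (5),

\[
M_T^2=\prod_{j=0}^J\frac{1+b_j^2\nu^2}{1+a_j^2\nu^2},\qquad
\Theta_T=\sum_{j=0}^J(\arctan a_j\nu-\arctan b_j\nu).
\]

This proves the first two assertions. Writing each arctangent, and \(\pi\), as an integral gives

\[
\Theta_T-\pi=\int_0^\infty\frac{\nu\,n(v)}{1+v^2\nu^2}\,dv,\qquad
n(v)=\#\{a_j>v\}+\#\{-b_j>v\}-\#\{b_j>v\}-2.
\]

On \((0,1)\) we have \(n(v)\ge(J+1)+1-J-2=0\). On \((1,\infty)\), the function \(n\) is nonincreasing and eventually equals \(-2\). So there is \(v_0\) with \((v_0-v)n(v)\ge0\) almost everywhere, and

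\[
\frac{d}{d\nu}\left[\frac{1+v_0^2\nu^2}{\nu}(\Theta_T-\pi)\right]
=\int_0^\infty\frac{2\nu(v_0^2-v^2)\,n(v)}{(1+v^2\nu^2)^2}\,dv>0.
\]

Hence \(\Theta_T-\pi\) has at most one zero, and its derivative there is positive.

If it has none, then \(\Theta_T<\pi\). Its limit as \(\nu\to\infty\) is \(\pi+\frac\pi2\sum_{j\ge1}(1-\operatorname{sgn}b_j)\). Thus \(b_j>0\) for all \(j\ge1\), and \(L(-1)<0\). ∎

**Proof of Theorem 4.3(i).** A multiplier \(e^{2i\psi}\), with \(0\le\psi\le\pi/2\), requires \(\Theta_T(\psi)\ge\pi\) and \(gM_T(\psi)=1\). Therefore \(\psi\ge\psi_c\) and \(g\ge g_T\), with equality in one exactly when there is equality in the other. The function \(L\) is analytic in \(|z|\ge1\) and vanishes at infinity. Continuation from \(g=0\) now proves stability for \(g<g_T\) and the description at \(g=g_T\).

In case (a), the critical zero is simple because \(\Theta_T'>0\). Implicit differentiation gives

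\[
\frac{d\log|z|}{d\log g}=\frac{2\Theta_T'}{(\Theta_T')^2+((\log M_T)')^2}>0.
\]

For instability we use the following claim. *If \(K\) is a positive multiple of a function of the form (5) and takes a real value below \(-1\) on the unit circle, then \(1+K\) has a zero in \(|z|\ge1\).*

Suppose there is no zero on the circle. Proposition 4.2 applies to \(K\), since its proof used only (5). Let \([0,\psi_1]\) be the interval where \(|K|\ge1\). The phase lag at \(\psi_1\) is at least \(\pi\). On this interval \(\operatorname{Re}(1+1/K)>0\), so the continuous argument of \(1+K=K(1+1/K)\) is below \(-\pi/2\) at \(\psi_1\). Afterwards \(\operatorname{Re}(1+K)>0\), so the argument cannot return to zero. Conjugation symmetry and the argument principle prove the claim.

Now let \(g>g_T\) and \(K(z)=gL(\lambda z)\), with \(\lambda>1\). Its zeros and poles again give the form (5), up to a positive factor. For \(\lambda\) near \(1\), it takes a real value below \(-1\) on the circle: by transversality in case (a), and at \(z=-1\) in case (b). The claim supplies a multiplier of modulus at least \(\lambda\). ∎

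## Appendix C. The sharp bound on the loss

We first record a monotonicity property of the continuous loop. Write

\[
\frac1{G(i\omega)}=U(x)+i\omega V(x),\qquad x=\omega^2,\qquad W(x)=\frac{1-U(x)}x.
\]

**Lemma C.1.** *On \([0,\omega_0^2]\), the function \(V\) is positive and nonincreasing, and \(W/V\) is positive and nondecreasing.*

*Proof.* First suppose that \(1/G\) is a polynomial of degree \(D\ge3\) with negative zeros and value \(1\) at zero. On the positive imaginary axis its modulus exceeds \(1\), and its argument increases from \(0\) to \(D\pi/2\).

Thus all \(\lfloor(D-1)/2\rfloor\) zeros \(x_1<x_2<\cdots\) of \(V\) are positive and simple, and \(V\) is positive and decreasing on \([0,x_1)\). At \(x_j\) we have \((-1)^jU>1\) and \((-1)^jV'>0\). So \(W/V\) has a negative residue at each \(x_j\). Since \(\deg W\le\deg V\),

\[
W/V=\text{constant}+\sum_j\frac{c_j}{x_j-x},\qquad c_j>0.
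\]

For \(\tau>0\), replace \(e^{s\tau}\) by \((1+s\tau/n)^n\) and let \(n\to\infty\). The phase of each approximant is at most that of \(1/G\), which is below \(\pi\) on \([0,\omega_0]\). Monotonicity passes to the limit. Positivity of \(V\) follows from the phase bound, and \(W(0)>0\) is the coefficient of \(s^2\) in \(1/G\). ∎

**Proof of Theorem 4.3(ii).** Put \(v_0=d/g_0\) and \(v_T=d/g_T\). We must show that \(v_T-h<v_0\). In case (b), \(v_T=h|P(-1)|\le h\), which suffices.

In case (a), rescale time so that \(\omega_c=1\) and \(h=\psi=\psi_c\). Set

\[
c=\cos\psi,\quad s=\sin\psi,\quad \sigma=\tan\psi,\quad \gamma=\frac\psi\sigma,\quad
k=\frac1d,\quad \ell=\gamma k,\quad n=\sqrt{1+\ell^2},\quad y=\frac{v_Ts}\psi.
\]

Let \(\phi=e^{i\psi}P(e^{2i\psi})\). Then \(L(e^{2i\psi})=\phi/(c+ia_0s)=-1/g_T\), so

\[
\phi=-y(\ell+i),\qquad yn=|\phi|\le1,\qquad v_T-h=\gamma E,\quad E:=\frac{y-s}c.
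\]

We may assume \(y>s\). The goal is \(v_0>\gamma E\).

*Step 1: a constraint on the crossing.* Put \(\Delta_j=\arctan a_j\sigma-\arctan b_j\sigma\ge0\) and \(\Delta=\sum_{j\ge1}\Delta_j\). Since \(\Theta_T=\pi\), we have \(\Delta<\pi\). By (5),

\[
\phi=|\phi|e^{-i(\psi+\Delta)},\qquad
|\phi|^{-1}=\prod_{j\ge1}(\cos\Delta_j+a_j\sigma\sin\Delta_j).
\]

Suppose \(\Delta\le2\psi\). Each factor is at least \(\cos(\psi-\Delta_j)/c\). The function \(v\mapsto\log(\cos(\psi-v)/c)\) is concave on \([0,2\psi]\) and vanishes at zero, so it is subadditive. Therefore \(|\phi|\cos(\psi-\Delta)\le c\). If \(\Delta>2\psi\), the same inequality follows from \(|\phi|\le1\).

With \(\delta=\cos2\psi\), this says

\[
y(\sin2\psi-\ell\delta)\le c.\tag{10}
\]

If \(\psi\ge\pi/4\), then (10) gives \(y\le1/(2s)\le s\), contrary to assumption. Hence \(\psi<\pi/4\).

*Step 2: comparison with the unsampled response.* We claim that \(\zeta=G(i)/\phi\) satisfies

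\[
\operatorname{Re}\zeta\ge c,\qquad |\operatorname{Arg}\zeta|\le\psi.\tag{11}
\]

Put \(z=e^{2i\psi}\) and \(\Psi(t)=\sum_{j\in\mathbb Z}f(t+jT)z^{-j}\). The analogous sum for one exponential density turns, because its argument is that of \(\Phi_0\) plus a constant. By Lemma A.1 and translation, \(\Psi\) turns. Also

\[
\int_0^T\Psi=e^{i\psi}\phi,\qquad \int_0^Te^{-it}\Psi=G(i).
\]

Write \(\Psi/\int_0^T\Psi=\Psi_1+i\Psi_2\). On \([0,T]\) its argument increases through an interval of length \(2\psi<\pi/2\), and that interval contains zero. Hence \(\Psi_1\ge0\) and \(\int\Psi_1=1\). The function \(\Psi_2\) has integral zero and changes sign only from negative to positive. Its integral against any nondecreasing function is therefore nonnegative. Since \(T=2\psi\),

\[
\begin{aligned}
\operatorname{Re}\zeta&=\int_0^T[\Psi_1\cos(t-\psi)+\Psi_2\sin(t-\psi)]\,dt\ge c,\\
\operatorname{Im}(e^{-i\psi}\zeta)&=\int_0^T[\Psi_2\cos t-\Psi_1\sin t]\,dt\le0,\\
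\operatorname{Im}(e^{i\psi}\zeta)&=\int_0^T[\Psi_2\cos(T-t)+\Psi_1\sin(T-t)]\,dt\ge0.
\end{aligned}
\]

This proves (11).

If \(\omega_0\le1\), we can now finish:

\[
v_0\ge dM(1)=\frac{|G(i)|}{\sqrt{1+k^2}}\ge\frac{cyn}{n/\gamma}=\gamma cy>\gamma E.
\]

The last inequality is equivalent to \(ys<1\). Assume from now on that \(\omega_0>1\).

*Step 3: a rational bound on the continuous gain.* At \(x=\omega_0^2\), the equation \((1+id\omega)(U+i\omega V)=-g_0\) gives \(U=-kV\) and

\[
\frac1{v_0}=xV+k^2V=\frac VW(1+kV)+k^2V.
\]

By Lemma C.1, the last expression is at most its value at \(x=1\). Thus

\[
\frac1{v_0}\le F_k:=\frac{V(1+kV)}{1-U}+k^2V,\qquad U+iV=\frac1{\zeta\phi}.\tag{12}
\]

Writing \(\zeta\phi=\rho e^{-i\varphi}\), where \(0<\varphi<\pi\), we have

\[
F_k=\frac{\sin\varphi}{\rho-\cos\varphi}\Bigl(1+\frac{k\sin\varphi}\rho\Bigr)+\frac{k^2\sin\varphi}\rho.
\]

This decreases in \(\rho>\max(0,\cos\varphi)\), and it decreases in \(\varphi\) on \([\pi/2,\pi)\). The phase lag of \(\phi\) exceeds \(\pi/2\). If \(\operatorname{Arg}\zeta<0\), replace \(\zeta\) by \(c\). Otherwise, shrink \(\zeta\) radially until its real part is \(c\). By (11), neither change decreases \(F_k\), provided the new value has \(1-U>0\).

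We thereby reach \(\zeta=c(1+it)\), with \(0\le t\le\sigma\). Put

\[
q=yc(1+t^2),\qquad Q=qn^2,\qquad e=q-t,\qquad N=Q+\ell-t.
\]

Then \(V=(1+t\ell)/Q\) and \(1-U=N/Q\). Since \(t/(1+t^2)\le sc<yc\), we have \(N\ge e>0\), which verifies the proviso.

Let \(F_\ell\) denote the expression in (12) with \(k\) replaced by \(\ell\), and put \(\vartheta=\ell^2/n^2\). Direct calculation gives

\[
F_\ell=\frac{(1+t\ell)(Q+\ell)}{qN}\ge n^2V,\qquad
1-eF_\ell=\frac{t\ell(1+t\ell-eQ)}{qN}.
\]

From \(yn\le1\) and \(c^2(1+t^2)\le1\) we obtain \(qQ\le1+t^2\). Hence \(1+t\ell-eQ\ge tN\), and

\[
eF_\ell\le1-t^2\ell/q.
\]

Jensen's inequality applied to \(\psi/\sigma=\int_0^1(1+\sigma^2v^2)^{-1}dv\) gives \(1/\gamma-1\le\sigma^2/3\). Since \(k=\ell/\gamma\),

\[
\gamma F_k\le F_\ell+(1/\gamma-1)\ell^2V\le F_\ell(1+\sigma^2\vartheta/3).
\]

Therefore \(\gamma EF_k\le(E/e)(1-t^2\ell/q+\sigma^2\vartheta/3)\). It remains to prove

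\[
\frac{e-E}E+\frac{t^2\ell}q>\frac{\sigma^2\vartheta}3.\tag{13}
\]

*Step 4: proof of (13).* Write

\[
t=\sigma(1-u),\qquad u_0=2-\frac1{ys},\qquad K=\frac{yc^2}{y-s}\ge1.
\]

Then \(0\le u\le1\) and \((e-E)/E=\sigma^2Ku(u-u_0)\). Moreover, \(q\le1/(nc)\), \(c>1/\sqrt2\) and \(n^3/\ell\ge3\sqrt3/2\), so \(\ell/q\ge\frac95\vartheta\). It suffices to show

\[
I:=Ku(u-u_0)+\tfrac95\vartheta(1-u)^2>\vartheta/3.
\]

We claim that if \(u_0>0\), then

\[
u_0\le\tfrac29,\qquad Ku_0^2\le2\sqrt2\,\vartheta.\tag{14}
\]

Indeed, \(2ys>1\) implies \(\pi/6<\psi<\pi/4\), \(0<\delta<1/2<s\) and \(n<\sqrt2\). By (10),

\[
1/y\ge\max\{\sqrt{1+\ell^2},\ (\sin2\psi-\ell\delta)/c\}.
\]

The first entry increases with \(\ell\) and the second decreases. Both equal \(1/\sin3\psi\) at \(\ell=-\cot3\psi\). Thus

\[
2ys\le2s\sin3\psi=1+\delta-2\delta^2\le9/8,
\]

which gives \(u_0\le2/9\). Inequality (10) also gives \(u_0\le\ell\delta/(sc)\), while \(2ys>1\) gives \(y-s>\delta/(2s)\). Hence \(Ku_0^2\le2y\ell^2\delta/s\le2n\vartheta\), proving (14).

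Put \(u_+=\max(u_0,0)\le2/9\). If \(u\ge u_+\), then

\[
I\ge\vartheta\bigl[(u-u_+)^2+\tfrac95(1-u)^2\bigr]\ge\tfrac9{14}\bigl(\tfrac79\bigr)^2\vartheta=\tfrac7{18}\vartheta.
\]

If \(0\le u<u_0\), then

\[
I\ge\tfrac95\bigl(\tfrac79\bigr)^2\vartheta-\tfrac14Ku_0^2\ge\bigl(\tfrac{49}{45}-\tfrac1{\sqrt2}\bigr)\vartheta>0.38\,\vartheta.
\]

Both bounds exceed \(\vartheta/3\), so (6) follows.

*Sharpness.* Return to the original time unit, and take \(\tau=0\) and \(r_1=r_2=r_3=r\to\infty\). Then \(f_1\to1\), and

\[
1/g_T\ge-L(-1)\ge(h/d)(2f_1-1)\to h/d.
\]

Meanwhile \(\omega_0\ge r/\sqrt3\), so \(g_0\ge d\omega_0\to\infty\). Together with (6), this gives the stated limit. ∎

## Appendix D. The sign of the shift

### D.1. An exact comparison

Let \(\psi=\omega h\in(0,\pi/2)\), \(\gamma=\psi\cot\psi\), \(\omega_n=\omega+2\pi n/T\) and \(z=e^{i\omega T}\). The Fourier series of \(e^{-i\omega t}\Phi_0(t)\), convolved with \(f\), gives

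\[
P(z)=\frac{1-z^{-1}}T\sum_{n\in\mathbb Z}\frac{G(i\omega_n)}{i\omega_n}.
\]

Consequently,

\[
L(z)=\frac{G(i\omega)(1+\varepsilon)}{\gamma+id\omega},\qquad
\varepsilon=R(i\omega)\Sigma,\qquad
\Sigma=\sum_{n\ne0}\frac{e^{-2\pi in\tau/T}}{R(i\omega_n)}.
\]

On any interval starting at \(\omega=0\) on which \(|\varepsilon|<1\), define the real quantities

\[
\mathcal X_1-i\mathcal Y_1=\int_\gamma^1\frac{db}{b+id\omega},\qquad
\mathcal X-i\mathcal Y=\mathcal X_1-i\mathcal Y_1+\log(1+\varepsilon).
\]

Then \(M_T=Me^{\mathcal X}\) and \(\Theta_T=\Theta+\mathcal Y\). If the interval contains \(\omega_c\), Cauchy's mean value theorem gives

\[
\Theta(\omega_c)=\pi-\mathcal Y(\omega_c),\qquad
\log\frac{g_0}{g_T}=\mathcal X(\omega_c)+\bar\varsigma\,\mathcal Y(\omega_c),\tag{15}
\]

where \(\bar\varsigma\) is a value of \(\varsigma\) between \(\omega_c\) and \(\omega_0\).

### D.2. Proof of Theorem 4.3(iii)

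Rescale time so that \(r_{\max}=1\), and put \(k=1/d\). The hypothesis becomes \(h^2\le k\le1\). For \(0<\omega\le1\), write

\[
x=\omega^2,\qquad s_j=\frac{\omega}{\sqrt{r_j^2+x}},\qquad S=\sum_{j=0}^3s_j^2,\qquad
\Pi=\prod_{j=1}^3\sqrt{r_j^2+x}\le(1+x)^{3/2}.
\]

*Three estimates.* First, \(0<\gamma\le1-\psi^2/3\) and \(h^2\le k\) give

\[
\mathcal X_1\ge\tfrac13(1-x/6)\,h^4ks_0^2,\qquad \mathcal Y_1\ge\tfrac13h^4\omega s_0^2.\tag{16}
\]

Second, \(\varsigma=S/(\omega\Theta')\). The inequality \(0\le a-\sin a\cos a\le\frac\pi2\sin^2a\) on \([0,\pi/2]\) gives \(\Theta-\pi S/2\le\omega\Theta'\le\Theta\). Since \(S\) increases with \(\omega\), the slope in (15) satisfies

\[
\bar\varsigma\ge\frac S\pi\ \text{ if }\mathcal Y\ge0,\qquad
\bar\varsigma\le\frac{S}{\pi(1-S/2)}\ \text{ if }\mathcal Y<0\text{ and }S<2,\tag{17}
\]

with \(S\) and \(\mathcal Y\) evaluated at \(\omega_c\).

Third, \(|1/R(iv)|\le v^{-4}\) and \(|\frac d{dv}(1/R(iv))|\le4v^{-5}\) for \(v>0\). Pairing the terms \(n\) and \(-n\) yields

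\[
|\Sigma|\le h^4Z_+(\psi),\qquad |\operatorname{Im}\Sigma|\le h^4Z_-(\psi),\qquad
Z_\pm(\psi)=\sum_{n\ge1}\bigl[(n\pi-\psi)^{-4}\pm(n\pi+\psi)^{-4}\bigr].
\]

Both \(Z_+\) and \(Z_-/\psi\) have nonnegative Taylor coefficients, so they increase. Summing the series gives

\[
Z_+(1)<0.0531,\qquad Z_+(2^{-1/2})<0.035,\qquad \sqrt2\,Z_-(2^{-1/2})<0.035.
\]

In particular, \(|\varepsilon|<0.1502\) and \(|\log(1+\varepsilon)|\le0.058h^4\omega\Pi\) for \(\omega\le1\).

By convexity and a check of the endpoints, \(0.174(1+x)^{5/2}<x\) on \([1/2,1]\). On that interval, therefore,

\[
|\log(1+\varepsilon)|<\frac{h^4\omega x}{3(1+x)}\le\mathcal Y_1,\qquad\text{so }\ \mathcal Y>0.\tag{18}
\]

Since \(\Theta(1)\ge\pi\), case (a) holds with \(\omega_c<1\). We now evaluate everything at \(\omega=\omega_c\) and show that \(\mathcal X+\bar\varsigma\mathcal Y>0\).

*Case 1: \(x\ge1/2\).* Here \(\mathcal Y>0\) and \(\bar\varsigma\ge\varsigma_1:=4x/[\pi(1+x)]\). Also \(\sqrt{1+\varsigma_1^2}<6/5\). By (16), (18) and Cauchy–Schwarz,

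\[
\mathcal X+\varsigma_1\mathcal Y>\frac{h^4x}3\left[\frac{\frac56k+\varsigma_1\omega}{k^2+x}-\frac{6\omega}{5(1+x)}\right].
\]

The bracket is nonnegative because \(\frac56k(1+x)+\frac4\pi\omega x\ge\frac65\omega(k^2+x)\).

*Estimates for \(x<1/2\).* Let \(e_1,e_2,e_3\) be the elementary symmetric sums of \(r_1,r_2,r_3\). Then

\[
R(i\omega)=x(x-e_2)+i\omega(e_3-xe_1).
\]

We have \(|x-e_2|\le3\) and \(|e_3-xe_1|\le1\), as one checks at the vertices of \([0,1]^3\). Hence \(|\operatorname{Re}\varepsilon|\le0.14h^4x\) and \(|\varepsilon|\le0.035h^4\omega\Pi\). It follows that

\[
\log|1+\varepsilon|\ge-0.146h^4x,\qquad
|\arg(1+\varepsilon)|\le0.036h^4\omega\Pi\le0.067h^4\omega.\tag{19}
\]

Also \(\mathcal X_1\ge0.3h^4ks_0^2\).

*Case 2: \(k<x<1/2\).* Now \(s_0^2\ge1/(1+x)\ge2/3\), so \(\mathcal Y>0\) by (16) and (19). Furthermore,

\[
\bar\varsigma\ge\frac{1+3x}{\pi(1+x)}\ge0.7\omega.
\]

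Therefore

\[
\mathcal X+\bar\varsigma\mathcal Y\ge h^4x\left[\frac{0.3k+0.7x/3}{k^2+x}-0.146-0.047\right]\ge h^4x\,(0.233-0.193)>0.
\]

*Case 3: \(x<1/2\) and \(x\le k\).* Here \(ks_0^2\ge x/(1+x)\), so \(\mathcal X\ge(0.2-0.146)h^4x>0\). This settles the case \(\mathcal Y\ge0\).

If \(\mathcal Y<0\), then (16) and (19) give

\[
\frac x{1+x}\le s_0^2<0.108\,\Pi\le0.108(1+x)^{3/2}.
\]

Convexity and an endpoint check exclude \(x\in[1/6,1/2]\). Thus \(x<1/6\) and \(s_0^2<1/7\). For distinct \(i,j\in\{1,2,3\}\), the bound \(\Pi\le x\sqrt{1+x}/(s_is_j)\) likewise gives \(s_is_j<1/7\).

At most one \(s_j\) can therefore exceed \(1/\sqrt7\). Hence \(S<10/7\), and (17) gives \(\bar\varsigma\le7S/(2\pi)\). Moreover,

\[
\omega\Pi\sum_{j=1}^3s_j^2\le x(1+x)\sum_{j=1}^3s_j\le2.05x,\qquad
\omega\Pi s_0^2\le0.52ks_0^2,
\]

where the second inequality uses \(k^2>6x\). By (19),

\[
\bar\varsigma|\mathcal Y|\le0.041h^4\omega\Pi S\le h^4(0.085x+0.022ks_0^2).
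\]

Since \(x<1/6\), (16) improves to \(\mathcal X_1\ge0.32h^4ks_0^2\). Using \(ks_0^2\ge6x/7\), we conclude that

\[
\mathcal X+\bar\varsigma\mathcal Y\ge h^4(0.298ks_0^2-0.231x)>0.
\]

In every case, (15) gives \(g_T<g_0\).

*The expansion.* For fixed parameters and \(T\to0\), uniformly on bounded frequency intervals,

\[
\mathcal X-i\mathcal Y=\frac{\omega^2T^2}{12(1+id\omega)}+O(T^4).
\]

The first identity in (15) gives \(\omega_c=\omega_0+O(T^2)\). The second then gives (7). ∎

### D.3. Proof of Theorem 4.3(iv)

All limits below are uniform in \(0<t\le t_1\). On bounded frequency intervals, \(\varepsilon\to0\) and \(\mathcal Y\to0\). Proposition 4.2 therefore gives case (a) for large \(d\), with \(\omega_c,\omega_0\to\omega_\infty\) and \(\bar\varsigma\to\varsigma_\infty\). At \(\omega_c\),

\[
\mathcal X_1-i\mathcal Y_1=\frac{t^2}{d^2}\Bigl(-\frac{i\omega_\infty}{12}+o(1)\Bigr).
\]

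Uniformly in \(n\ne0\), we have \(R(i\omega_n)=(2\pi n/T)^4(1+O(T))\). The Fourier series

\[
\sum_{n\ne0}\frac{e^{-2\pi inv}}{(2\pi n)^4}=-\frac{B_4(\{v\})}{24}
\]

and the identity \(R(i\omega_\infty)=-|R(i\omega_\infty)|e^{-i\omega_\infty\tau}\) then give

\[
\log(1+\varepsilon)=\frac{t^4}{d^2}\left(\frac{|R(i\omega_\infty)|}{24}\,e^{-i\omega_\infty\tau}B_4(\{\tau/T\})+o(1)\right).
\]

Substitution in (15) proves (8).

Put \(t_*=\sqrt{30C_1/C_2}\). Since \(B_4\ge-1/30\), no reversal occurs for \(t\le t_*-\epsilon\) once \(d\) is large. If \(\tau=0\), then \(B_4(\{\tau/T\})=-1/30\), and reversal occurs at \(t=t_*+\epsilon\).

If \(\tau>0\), then \(\{\tau\sqrt d/t\}\) takes the values \(0\) and \(1/2\) alternately on \([t_*+\epsilon,t_*+2\epsilon]\), a number of times that tends to infinity. Since \(B_4(0)=-1/30\) and \(B_4(1/2)>0\), the bracket in (8) is negative at the former points and positive at the latter. This proves (9) and the assertion about sign changes. ∎
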